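\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{\bf Theorem}
\newtheorem{lem}{\bf Lemma}
\theoremstyle{definition}
\newtheorem{example}{\bf Example}
\newtheorem{remark}{\bf Remark}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{Sharp eigenvalue and worst-case GMRES bounds for the block lower triangular preconditioner for a class of complex symmetric linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
We study the block lower triangular (BLT) preconditioner of Salkuyeh and Salimi Siahkalaei for $(W+iT)u=b$, where $W$ is symmetric positive definite and $T$ is symmetric positive semidefinite. Given a lower bound for $W$, two-sided bounds for $T$ and an upper bound for $\rho(W^{-1}T)$, we find the exact set of possible eigenvalues of the preconditioned matrix, and the smallest disk about $1$ containing it, for every value of the parameter $\alpha>0$. For $\alpha$ above an explicit threshold, we determine the worst-case residual of full GMRES over this class up to a factor independent of the step and of the matrix order. For the class $W\succeq\nu I$, $0\preceq T\preceq\mu I$, we give in closed form the unique parameter minimizing the worst-case convergence factor. The matrices $W$ and $T$ need not commute.

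\medskip
\noindent{\bf AMS subject classifications}: 65F08, 65F10, 15A22.

\medskip
\noindent{\bf Keywords}: complex symmetric systems, BLT preconditioner, eigenvalue region, GMRES, optimal parameter, block Jacobi operator.

\section{Introduction}

Let $W,T\in\mathbb R^{n\times n}$ be symmetric, with $W$ positive definite and $T\neq0$ positive semidefinite. We are concerned with the system
\begin{equation}\label{sys}
(W+iT)u=b .
\end{equation}
Separating $u=u_1+iu_2$ and $b=b_1+ib_2$ into real and imaginary parts gives
\begin{equation}\label{real}
\mathcal A\begin{bmatrix}u_1\\u_2\end{bmatrix}=\begin{bmatrix}b_1\\b_2\end{bmatrix},
\qquad
\mathcal A=\begin{bmatrix}W&-T\\T&W\end{bmatrix}.
\end{equation}

Several methods reduce \eqref{sys} to real positive definite subsystems. Axelsson and Kucherov \cite{AK} solve with linear combinations of $W$ and $T$. Bai, Benzi and Chen introduced the MHSS method \cite{MHSS} and its preconditioned variant \cite{PMHSS}, which solve with shifts of both matrices. Later developments are reviewed in \cite{MS}. The GSOR method of Salkuyeh, Hezari and Edalatpour solves with $W$ only. By \cite[Theorem 2]{GSOR}, its optimal convergence factor is
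\begin{equation}\label{gsor}
q_G=\frac{\sqrt{1+\sigma^2}-1}{\sqrt{1+\sigma^2}+1}
\end{equation}
with $\sigma=\rho(W^{-1}T)$, where $\rho$ denotes the spectral radius.

Salkuyeh and Salimi Siahkalaei \cite{BLT} proposed for \eqref{real} the BLT preconditioner $\mathcal G_\alpha$, which also needs solves with $W$ only. We write
\[
\mathcal G_\alpha=\begin{bmatrix}W&0\\ \alpha I&W\end{bmatrix},\qquad
M_\alpha=\mathcal G_\alpha^{-1}\mathcal A,\qquad \alpha>0 .
\]
Their Theorem 1 places the eigenvalues of $M_\alpha$ in a disk about $1$. Both its radius and its restriction on $\alpha$ involve the eigenvectors of $M_\alpha$. Let $\nu_1\le\nu_n$ and $\mu_1\le\mu_n$ be the extreme eigenvalues of $W$ and $T$, respectively. The computable form of their result \cite[Theorem 2 and Remark 1]{BLT} is
\begin{equation}\label{old}
|\lambda-1|\le R_{\rm old}=\sqrt{\frac{\mu_n^3}{\nu_1^2\mu_1}-\frac{\alpha\mu_1}{\nu_n^2}}
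\qquad\text{for}\quad
0<\alpha\le\alpha^*=\frac{2\nu_1^3\mu_1^4}{\nu_n^2\mu_n^3\bigl(\nu_1+\sqrt{\nu_1^2+\mu_n^2}\bigr)} .
\end{equation}
We know of no later improvement of this estimate. It gives no information for singular $T$. Moreover, eigenvalue bounds alone do not control GMRES \cite{GPS}.

To state sharp results we fix numbers $\nu,\sigma>0$ and $m,\mu$ with $0\le m\le\sigma\nu\le\mu$, and put $\kappa=\mu/\nu$. Let $\mathcal C$ be the class of all pairs $(W,T)$ of real symmetric matrices, of any order, such that
\begin{equation}\label{class}
W\succeq\nu I,\qquad mI\preceq T\preceq\mu I,\qquad T\preceq\sigma W .
\end{equation}
The pair in \eqref{sys} belongs to the class with $\nu=\nu_1$, $m=\mu_1$, $\mu=\mu_n$ and any $\sigma\in[\rho(W^{-1}T),\kappa]$. For $\sigma=\kappa$ the last condition in \eqref{class} is redundant. We prove the following.
\begin{itemize}
\item For every $\alpha>0$ we find the exact eigenvalue region of $M_\alpha$ over $\mathcal C$ and the smallest enclosing disk about $1$ (Theorems \ref{T1} and \ref{T2}). Wherever \eqref{old} applies, the new radius is at most $\sqrt{\mu_1/\mu_n}\,R_{\rm old}$.
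\item For $\alpha\ge2\mu/(1+\sqrt{1+\sigma^2})$, the worst relative residual over $\mathcal C$ after $k$ steps of full GMRES lies between $q^k$ and $Cq^k$. Here $q<1$ is explicit, and $C$ is independent of $k$ and $n$ (Theorem \ref{T3}).
\item For $m=0$ and $\sigma=\kappa$ we minimize the worst-case convergence factor over all $\alpha>0$ in closed form (Theorem \ref{T4}).
\end{itemize}

The use of Rayleigh quotients to obtain scalar quadratics comes from \cite{BLT} and is standard for damped systems \cite{TM,JTTV}. Enclosures made of a disk and an interval are known for block triangular saddle point preconditioners \cite{Sim}. Convergence factors for related sets were obtained by conformal mapping in the theory of accelerated SOR \cite{EV,HS}. In contrast to GSOR, the BLT problem does not in general decouple into $2\times2$ problems. We deal with this by expressing polynomials in $M_\alpha$ through a self-adjoint block Jacobi operator.

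Section \ref{S2} treats the eigenvalues, and Section \ref{S3} treats GMRES and the choice of $\alpha$. Two examples are worked out in Section \ref{S4}, and Section \ref{S5} concludes.

\section{The eigenvalues of the preconditioned matrix}\label{S2}

All norms are Euclidean. The letter $C$ denotes constants depending only on $\alpha,\nu,m,\mu,\sigma$. The pairs of order one in $\mathcal C$ form the set
\[
\Pi=\{(w,t):\ w\ge\nu,\ m\le t\le\mu,\ t\le\sigma w\}.
\]
For such a pair the characteristic polynomial of $M_\alpha$ is
\begin{equation}\label{chi}
\chi_{w,t}(\lambda)=(\lambda-1)^2+\frac{t(t-\alpha\lambda)}{w^2}
=\lambda^2-\Bigl(2+\frac{\alpha t}{w^2}\Bigr)\lambda+1+\frac{t^2}{w^2}.
\end{equation}
Let $\Omega_\alpha$ consist of the point $1$ and the zeros of all $\chi_{w,t}$ with $(w,t)\in\Pi$. The zeros tend to $1$ uniformly as $w\to\infty$, and their sum exceeds $2$ if $t>0$. Hence $\Omega_\alpha$ is compact and $1$ is not an isolated point of it.

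For $(W,T)\in\mathcal C$ and a polynomial $f$, set
\[
K=W^{-1}T^{1/2},\qquad B=K^TK,\qquad
Q(\lambda)=(\lambda-1)^2I+K^T(T-\alpha\lambda I)K,
\]
\[
\mathcal I(f)=\frac1{2\pi i}\oint f(\lambda)Q(\lambda)^{-1}\,d\lambda ,
\]
where the contour encloses all zeros of $\det Q$.

\begin{lem}\label{L1}
Let $(W,T)\in\mathcal C$ and $\alpha>0$. Then $\det(\lambda I-M_\alpha)=\det Q(\lambda)$, and every polynomial $f$ satisfies
\[
\|(M_\alpha-I)^2f(M_\alpha)\|\le C\bigl(\|\mathcal I(f)\|+\|\mathcal I(\lambda f)\|\bigr).
\]
\end{lem}

\begin{proof}
Put $\zeta=\lambda-1$, $T_\alpha=T-\alpha I$, $X_2=\diag(I,T^{1/2})$, $X_3=\diag(-K,I)$ and
\[
X_1=\begin{bmatrix}0&-K\\W^{-1}T_\alpha&\alpha W^{-1}K\end{bmatrix},\quad
X_4=\begin{bmatrix}0&I\\K^TT_\alpha&\alpha B\end{bmatrix},\quad
L=\begin{bmatrix}0&I\\-K^TT_\alpha K&\alpha B\end{bmatrix}.
\]
By \eqref{class}, these matrices have norm at most $C$. Multiplication shows that
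\[
M_\alpha-I=X_1X_2,\qquad X_2X_1=X_3X_4,\qquad X_4X_3=L .
\]
Thus $M_\alpha-I$ and $L$ have the same characteristic polynomial. Since $L$ is the companion matrix of $Q=\zeta^2I-\alpha\zeta B+K^TT_\alpha K$, the first claim follows. The same identities give
\[
(M_\alpha-I)^2f(M_\alpha)=X_1X_3\,f(I+L)\,X_4X_2 .
\]
The second claim now follows from Cauchy's formula for $f(I+L)$, because
\[
(\zeta I-L)^{-1}=\begin{bmatrix}Q^{-1}(\zeta I-\alpha B)&Q^{-1}\\-Q^{-1}K^TT_\alpha K&\zeta Q^{-1}\end{bmatrix}.\qedhere
\]
\end{proof}

\begin{lem}\label{L2}
Let $(W,T)\in\mathcal C$, $\alpha>0$ and $\lambda\notin\Omega_\alpha$. Then $Q(\lambda)$ is invertible and
$\|Q(\lambda)^{-1}\|\le\dist(\lambda,\Omega_\alpha)^{-2}$.
\end{lem}

\begin{proof}
Let $y\in\mathbb C^n$ be a unit vector and $x=Ky$. If $x=0$, then $y^*Q(\lambda)y=(\lambda-1)^2$. Otherwise put $\beta=x^*x$ and $t=x^*Tx/\beta\in[m,\mu]$. By the Cauchy--Schwarz inequality,
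\[
0<x^*Wx=x^*T^{1/2}y\le\sqrt{\beta t}.
\]
Therefore
\[
w:=\sqrt{t/\beta}\ \ge\ x^*Wx/\beta\ \ge\ \max\{\nu,t/\sigma\}.
\]
So $(w,t)\in\Pi$, and $y^*Q(\lambda)y=(\lambda-1)^2+\beta(t-\alpha\lambda)=\chi_{w,t}(\lambda)$. In both cases $y^*Q(\cdot)y$ is a monic quadratic with both zeros in $\Omega_\alpha$. Hence
$\|Q(\lambda)y\|\ge|y^*Q(\lambda)y|\ge\dist(\lambda,\Omega_\alpha)^2$.
\end{proof}

To describe $\Omega_\alpha$, define
\[
\alpha_c=\frac{2m}{1+\sqrt{1+m^2/\nu^2}},\qquad
\ell_\pm(t)=1+\frac{\alpha t\pm\sqrt{\alpha^2t^2+4\nu^2t(\alpha-t)}}{2\nu^2}.
\]
The numbers $\ell_\pm(t)$ are the zeros of $\chi_{\nu,t}$. Let $t_\pm$ be the point of $[m,\sigma\nu]$ nearest to $\alpha\nu/(2\nu\mp\alpha)$, except that $t_+=\sigma\nu$ when $\alpha\ge2\nu$. For $\alpha\ge\alpha_c$ put $\lambda_\pm=\ell_\pm(t_\pm)$.

\begin{thm}\label{T1}
Let $\alpha>0$. For every $(W,T)\in\mathcal C$ the eigenvalues of $M_\alpha$ lie in $\Omega_\alpha$. Every point of $\Omega_\alpha\setminus\{1\}$ is an eigenvalue for some pair in $\mathcal C$. Moreover:
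\begin{itemize}
\item[\rm(a)] A nonreal $\lambda$ lies in $\Omega_\alpha$ if and only if $\xi=\re\lambda-1>0$ and
\[
\max\Bigl\{\frac{2m\xi}{\alpha},\frac{4\nu^2\xi^2}{\alpha^2}\Bigr\}
\le|\lambda|^2-1\le
\min\Bigl\{\frac{2\mu\xi}{\alpha},\sigma^2\Bigr\}.
\]
\item[\rm(b)] The set $\Omega_\alpha\cap\mathbb R$ equals $\{1\}$ if $\alpha<\alpha_c$, and $\{1\}\cup[\lambda_-,\lambda_+]$ otherwise. In the latter case $\lambda_-\ge2\nu/(2\nu+\alpha)$, and $\lambda_+\le2\nu/(2\nu-\alpha)$ provided $\alpha<2\nu$.
\end{itemize}
In particular, $\Omega_\alpha$ lies in the open right half-plane.
\end{thm}

\begin{proof}
The inclusion follows from Lemmas \ref{L1} and \ref{L2}, and the converse from the definition of $\Omega_\alpha$.

(a) By \eqref{chi}, a nonreal $\lambda$ is a zero of $\chi_{w,t}$ exactly when $2\xi=\alpha t/w^2$ and $|\lambda|^2-1=t^2/w^2$. This forces $t>0$ and $\xi>0$. The unique solution is then
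\[
t=\frac{\alpha(|\lambda|^2-1)}{2\xi},\qquad w=\frac{\alpha\sqrt{|\lambda|^2-1}}{2\xi}.
\]
The stated inequalities say that this point is in $\Pi$.

(b) Let $\lambda\ne1$ be real. For fixed $t>0$, the equation $\chi_{w,t}(\lambda)=0$ has a solution $w\ge\max\{\nu,t/\sigma\}$ if and only if
\[
\max\{\nu^2/t,\ t/\sigma^2\}(\lambda-1)^2+t\le\alpha\lambda .
\]
The left side increases with $t$ for $t\ge\sigma\nu$. Thus $\lambda\in\Omega_\alpha$ if and only if
\begin{equation}\label{convex}
\frac{\nu^2(\lambda-1)^2}{t}+t\le\alpha\lambda
\end{equation}
for some positive $t\in[m,\sigma\nu]$. For fixed $t$, inequality \eqref{convex} is solvable exactly when $\alpha\ge2t/(1+\sqrt{1+t^2/\nu^2})$, and its solution set is then $[\ell_-(t),\ell_+(t)]$. This threshold increases with $t$, which settles the case $\alpha<\alpha_c$.

Let $\alpha\ge\alpha_c$. The left side of \eqref{convex} is jointly convex in $(t,\lambda)$. So its solutions with $t>0$, together with $(0,1)$, form a closed convex set. The part with $m\le t\le\sigma\nu$ projects onto a compact interval of the $\lambda$-axis. Also $\ell_+$ is concave and $\ell_-$ is convex on the interval of $t\ge0$ where they are real.

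The left side of \eqref{convex} is at least $2\nu|\lambda-1|$, with equality for $t=\nu|\lambda-1|$. Hence $\ell_-$ attains its minimum $2\nu/(2\nu+\alpha)$ at $t=\alpha\nu/(2\nu+\alpha)$. If $\alpha<2\nu$, then $\ell_+$ attains its maximum $2\nu/(2\nu-\alpha)$ at $t=\alpha\nu/(2\nu-\alpha)$. If $\alpha\ge2\nu$, its formula shows that $\ell_+$ is increasing. The extreme values for $t\in[m,\sigma\nu]$ are therefore attained at $t_\pm$.
\end{proof}

\begin{thm}\label{T2}
For $\alpha>0$, the maximum of $\rho(M_\alpha-I)$ over $\mathcal C$ is
\[
R(\alpha)=
\begin{cases}
\sigma\sqrt{1-\alpha/\mu},&\alpha\le\alpha_c,\\[1mm]
\max\bigl\{\sigma\sqrt{1-\alpha/\mu},\ \lambda_+-1\bigr\},&\alpha_c<\alpha<\mu,\\[1mm]
\lambda_+-1,&\alpha\ge\mu.
\end{cases}
\]
\end{thm}

\begin{proof}
Let $1+\zeta_1$ and $1+\zeta_2$ be the zeros of $\chi_{w,t}$, where $(w,t)\in\Pi$ and $t>0$. Then
\[
\zeta_1+\zeta_2>0,\qquad \zeta_1\zeta_2=(t/w)^2(1-\alpha/t).
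\]
If the zeros are nonreal or equal, then $\alpha<t\le\mu$ and $|\zeta_j|^2=\zeta_1\zeta_2\le\sigma^2(1-\alpha/\mu)$. If they are real and distinct, then $\alpha>2t/(1+\sqrt{1+t^2/w^2})\ge\alpha_c$. The larger $\zeta_j$ then has the larger modulus, and it is at most $\lambda_+-1$ by Theorem \ref{T1}. This proves the upper bound.

For $\alpha\ge\alpha_c$, the pair $(\nu,t_+)$ has the eigenvalue $\lambda_+$. For $\alpha<\mu$, the pair $(\mu/\sigma,\mu)\in\Pi$ has $\zeta_1\zeta_2=\sigma^2(1-\alpha/\mu)$, so some $|\zeta_j|$ is at least $\sigma\sqrt{1-\alpha/\mu}$.
\end{proof}

\begin{remark}
Take $\nu=\nu_1$, $m=\mu_1$ and $\mu=\mu_n$. Then $\alpha^*\le\alpha_c$, and for $0<\alpha\le\alpha^*$,
\[
R(\alpha)^2\le\frac{\mu_n(\mu_n-\alpha)}{\nu_1^2}
\le\frac{\mu_n^2}{\nu_1^2}-\frac{\alpha\mu_1^2}{\mu_n\nu_n^2}
=\frac{\mu_1}{\mu_n}R_{\rm old}^2 .
\]
If $\sigma=\kappa$, then for every $\alpha>0$ the radius is attained by a pair $(\nu_1,t)$. It is therefore also attained by $W=\diag(\nu_1,\nu_n,\nu_n)$, $T=\diag(t,\mu_1,\mu_n)$. So no smaller radius can be expressed in terms of the data $\alpha,\nu_1,\nu_n,\mu_1,\mu_n$ used in \eqref{old}.
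\end{remark}

\section{The convergence of GMRES and the optimal parameter}\label{S3}

Let $\mathbb P_k$ be the set of real polynomials $p$ of degree at most $k$ with $p(0)=1$. The worst relative residual of full GMRES over $\mathcal C$, in exact arithmetic, is
\[
\Gamma_k(\alpha)=\sup_{(W,T)\in\mathcal C}\ \sup_{v\ \rm real,\ \|v\|=1}\ \min_{p\in\mathbb P_k}\|p(M_\alpha)v\| .
\]
It is nonincreasing in $k$ and at most $1$. We compare it with
\[
q(\alpha)=\inf_{k\ge1}\ \inf_{p\in\mathbb P_k}\ \max_{\lambda\in\Omega_\alpha}|p(\lambda)|^{1/k}.
\]
The lower bound in the next lemma uses the minimax argument known for normal matrices \cite{GG,Jou}.

\begin{lem}\label{L3}
For every $\alpha>0$ we have $\Gamma_k(\alpha)\ge q(\alpha)^k$ for all $k\ge1$, and $\Gamma_k(\alpha)^{1/k}\to q(\alpha)$.
\end{lem}

\begin{proof}
Let $z_1,z_2,\dots$ be distinct points of $\Omega_\alpha\setminus\{1\}$ that are dense in $\Omega_\alpha$. For a suitable direct sum of $N$ pairs of order one, $M_\alpha$ has orthonormal eigenvectors $v_1,\dots,v_N$ with eigenvalues $z_1,\dots,z_N$. Given weights $\theta_j\ge0$ of sum one, put $v=\sum_j\sqrt{\theta_j}\,v_j$. Take two copies of this pair, and the real unit vector equal to $\re v$ in one copy and $\im v$ in the other. This gives
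\[
\Gamma_k^2\ge\inf_{p\in\mathbb P_k}\sum_{j\le N}\theta_j|p(z_j)|^2 .
\]
The sum is continuous, convex in $p$ and linear in $\theta$, and $\theta$ ranges over a compact simplex. The minimax theorem yields $\Gamma_k\ge\inf_p\max_{j\le N}|p(z_j)|$. For $N>k$ the infimum is attained, and the minimizers stay bounded as $N\to\infty$. A limit point $p\in\mathbb P_k$ satisfies $|p|\le\Gamma_k$ on $\Omega_\alpha$. Hence $\Gamma_k\ge q^k$.

Now let $\tilde q>q$, and choose $j$ and $p\in\mathbb P_j$ with $|p|<\tilde q^{\,j}$ on $\Omega_\alpha$. This inequality also holds on some cycle that avoids $\Omega_\alpha$ and winds once around each of its points. Evaluating $\mathcal I$ on this cycle, Lemmas \ref{L1} and \ref{L2} give
$\|(M_\alpha-I)^2p(M_\alpha)^l\|=O(\tilde q^{\,jl})$ as $l\to\infty$, uniformly over $\mathcal C$. Since $(\lambda-1)^2p^l\in\mathbb P_{jl+2}$, we get $\limsup_k\Gamma_k^{1/k}\le\tilde q$.
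\end{proof}

Thus $q(\alpha)$ is the worst-case convergence factor. We bound it below with a form of the classical Bernstein--Walsh inequality.

\begin{lem}\label{L4}
Let $S\subset\Omega_\alpha$ be nonempty and compact, and let $\mathcal O$ be the component of $(\mathbb C\cup\{\infty\})\setminus S$ containing $\infty$. Suppose that $\psi$ is meromorphic on $\mathcal O$, that $\psi(0)=0$ and $\psi(\infty)=\infty$, and that $\psi$ takes no value in $[e_-,e_+]$, where $0<e_-<e_+$. Then
\begin{equation}\label{qhat}
q(\alpha)\ge\hat q:=\frac{\sqrt{e_+}-\sqrt{e_-}}{\sqrt{e_+}+\sqrt{e_-}} .
\end{equation}
\end{lem}

\begin{proof}
We have $0\in\mathcal O$ by Theorem \ref{T1}. The inverse Joukowski map $\Phi$ takes the complement of $[e_-,e_+]$ onto the unit disk, with $\Phi(\infty)=0$ and $|\Phi(0)|=\hat q$. For $p\in\mathbb P_k$, the function $p\cdot(\Phi\circ\psi)^k$ is holomorphic on $\mathcal O$, including $\infty$, and its modulus is at most $|p|$. The maximum principle at $0$ gives $\hat q^{\,k}\le\max_S|p|$.
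\end{proof}

\begin{thm}\label{T3}
Let $\alpha\ge\alpha_0:=2\mu/(1+\sqrt{1+\sigma^2})$. Put $\gamma=\max\{1,\mu/\alpha\}$ and
\[
\psi(\lambda)=1+\frac{\gamma(\lambda-1)^2}{\lambda-\gamma},\qquad
e_-=\psi(\min\{1,\lambda_-\}),\qquad e_+=\psi(\lambda_+),
\]
where $\psi(\lambda)=\lambda$ if $\gamma=1$. Then $0<e_-<e_+$,
\[
q(\alpha)=\frac{\sqrt{e_+}-\sqrt{e_-}}{\sqrt{e_+}+\sqrt{e_-}},
\qquad\text{and}\qquad
q(\alpha)^k\le\Gamma_k(\alpha)\le C\,q(\alpha)^k\quad(k\ge0).
\]
The constant $C$ depends only on $\alpha,\nu,m,\mu,\sigma$.
\end{thm}

\begin{proof}
Put $r=\gamma-1$, $z=\lambda-\gamma$ and $\omega=z+r^2/z$, so that $\psi=1+\gamma(\omega+2r)$.

\medskip\noindent\emph{Step 1: the lower bound.}
Suppose that $\gamma>1$. Then
\begin{equation}\label{circle}
\chi_{w,\mu}(\lambda)=0\quad\Longleftrightarrow\quad\psi(\lambda)=1+\mu^2/w^2 .
\end{equation}
The circle $|z|=r$ has diameter $[1,2\gamma-1]$, and on it $\psi-1$ takes values in $[0,4\gamma r]$. The hypothesis $\alpha\ge\alpha_0$ says that $4\gamma r\le\sigma^2$. By \eqref{circle} the circle lies in $\Omega_\alpha$. In particular $\alpha\ge\alpha_c$ and $\lambda_-\le2\gamma-1\le\lambda_+$. If $\gamma=1$, then $\chi_{\nu,\sigma\nu}(1)\le0$ and the zeros of $\chi_{\nu,\sigma\nu}$ have sum greater than $2$. So $\lambda_-\le1<\lambda_+$.

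In both cases $S=\{|z|=r\}\cup[\lambda_-,\lambda_+]$ lies in $\Omega_\alpha$. The Joukowski map $\psi$ takes the exterior component $\mathcal O$ of $S$ conformally onto the complement of the nondegenerate interval $[e_-,e_+]$. Since $\psi(0)=0$ and $\psi$ increases on $(-\infty,1]$, we have $e_->0$. Lemmas \ref{L3} and \ref{L4} give $\Gamma_k\ge q^k\ge\hat q^{\,k}$, with $\hat q$ as in \eqref{qhat}. It remains to prove $\Gamma_k\le C\hat q^{\,k}$, which also forces $q=\hat q$.

\medskip\noindent\emph{Step 2: a self-adjoint operator.}
Let $\Delta=[c-\delta,c+\delta]$ be the interval of values of $\omega$ that corresponds to $[e_-,e_+]$. It contains $[-2r,2r]$. Fix $(W,T)\in\mathcal C$. The matrix $D=K^T(\alpha\gamma I-T)K$ is positive semidefinite, and
\begin{equation}\label{schur}
z^{-1}Q(\lambda)=(\omega+2r)I-\alpha B-z^{-1}D .
\end{equation}
As in the theory of Jost functions of Jacobi matrices \cite{DS}, the term $z^{-1}D$ can be produced by an infinite tail with constant coefficients. Define on $\ell^2(\mathbb N;\mathbb C^n)$ the bounded self-adjoint operator
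\[
J=\begin{bmatrix}
\alpha B-2rI&D^{1/2}&&\\
D^{1/2}&0&rI&\\
&rI&0&\ddots\\
&&\ddots&\ddots
\end{bmatrix},
\]
in which all further off-diagonal blocks equal $rI$. Deleting the first block row and column leaves an operator $J_0$ with spectrum $[-2r,2r]$. For $|z|>r$, the first block column of $(\omega I-J_0)^{-1}$ is $(z^{-1}I;\,rz^{-2}I;\,r^2z^{-3}I;\dots)$. Hence \eqref{schur} is the Schur complement of $\omega I-J_0$ in $\omega I-J$.

If $|z|>r$ and $\lambda\notin\Omega_\alpha$, Lemma \ref{L2} therefore shows that $\omega I-J$ is invertible, and the leading block of its inverse is $zQ(\lambda)^{-1}$. A real $\omega\notin\Delta$ corresponds to a real $\lambda\in\mathcal O$, which is outside $\Omega_\alpha$ by Theorem \ref{T1}(b). So the spectrum of $J$ lies in $\Delta$. Let $\Sigma$ be the leading block of the spectral measure of $J$. For large $|z|$,
\[
Q(\lambda)^{-1}=\int_\Delta\frac{d\Sigma(s)}{z^2-sz+r^2}.
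\]
Regard a polynomial $f$ as a polynomial in $z$, and let $a_1(s)z+a_0(s)$ be its remainder modulo $z^2-sz+r^2$. Integrating over a large circle gives
\[
\mathcal I(f)=\int_\Delta a_1\,d\Sigma,\qquad
\mathcal I(zf)=\int_\Delta(sa_1+a_0)\,d\Sigma .
\]
These are the leading blocks of $a_1(J)$ and $Ja_1(J)+a_0(J)$. By Lemma \ref{L1},
\begin{equation}\label{key}
\|(M_\alpha-I)^2f(M_\alpha)\|\le C\max_\Delta\bigl(|a_1|+|a_0|\bigr).
\end{equation}

\medskip\noindent\emph{Step 3: the choice of $f$.}
Let $U_{-1}=0$, $U_0=1$ and $U_{j+1}(s)=sU_j(s)-r^2U_{j-1}(s)$. Let
\[
d\tau(v)=\frac1{2\pi}\sqrt{4r^2-v^2}\,dv\quad\text{on }[-2r,2r],
\]
with $\tau=0$ if $r=0$. This measure has mass $r^2$. For $r>0$ the $U_j$ are scaled Chebyshev polynomials of the second kind, so $\int U_j\,d\tau=0$ for $j\ge1$. Induction gives
\[
z^{j+1}\equiv U_j(s)z-r^2U_{j-1}(s)\pmod{z^2-sz+r^2},
\qquad
r^2U_{j-1}(s)=\int\frac{U_j(s)-U_j(v)}{s-v}\,d\tau(v).
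\]
Define $P_k$ by $P_k(c+\delta\cos\theta)=\cos k\theta$. Expand $P_k=\sum_{j=0}^kc_jU_j$, and put $f_k(\lambda)=\sum_{j=0}^kc_jz^{j+1}$. Then
\begin{equation}\label{rem}
f_k\equiv P_k(s)z-A_k(s),\qquad
A_k(s)=\int\frac{P_k(s)-P_k(v)}{s-v}\,d\tau(v).
\end{equation}

We claim that $|A_k|\le C$ on $\Delta$ for all $k\ge1$. Substitute $s=c+\delta\cos\theta$ and $v=c+\delta\cos\varphi$. Let $g(\varphi)$ be the density of $\tau$ at $v$, extended by zero outside $[-2r,2r]$. The Chebyshev recurrence gives
\[
\frac{\cos k\theta-\cos k\varphi}{\cos\theta-\cos\varphi}\,\sin\varphi
=\sin k\varphi+2\sum_{j=1}^{k-1}\cos\bigl((k-j)\theta\bigr)\sin j\varphi ,
\]
and therefore
\[
|A_k(s)|\le2\sum_{j\ge1}\Bigl|\int_0^\pi g(\varphi)\sin j\varphi\,d\varphi\Bigr| .
\]
The function $g$ does not depend on $k$ or on the pair $(W,T)$. It vanishes at $0$ and $\pi$, is piecewise monotone, and is H\"older continuous with exponent $1/2$. A periodic function of bounded variation that is H\"older continuous with a positive exponent has an absolutely convergent Fourier series \cite[Chapter VI, Section 3]{Zyg}. Applied to the odd extension of $g$, this proves the claim. Now \eqref{key} yields
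\begin{equation}\label{bounded}
\|(M_\alpha-I)^2f_k(M_\alpha)\|\le C\qquad(k\ge1).
\end{equation}

\medskip\noindent\emph{Step 4: normalization.}
At $\lambda=0$ we have $z=-\gamma$, which is a zero of $z^2-s_0z+r^2$ for $s_0=-\gamma-r^2/\gamma<-2r$. The Stieltjes transform of the semicircle law gives $\int(v-s_0)^{-1}d\tau(v)=r^2/\gamma$. Hence, by \eqref{rem},
\[
f_k(0)=-\Bigl(\gamma-\frac{r^2}{\gamma}\Bigr)P_k(s_0)-\int\frac{P_k(v)}{v-s_0}\,d\tau(v).
\]
The integral has modulus at most $r^2/\gamma$, and $\gamma-r^2/\gamma=2-1/\gamma\ge1$. Since $s_0$ corresponds to $\psi=0$, we have $|P_k(s_0)|=(\hat q^{\,k}+\hat q^{\,-k})/2$. Thus $|f_k(0)|\ge\hat q^{\,-k}/4$ for all large $k$. The polynomial $(\lambda-1)^2f_k(\lambda)/f_k(0)$ lies in $\mathbb P_{k+3}$, so \eqref{bounded} gives $\Gamma_{k+3}\le C\hat q^{\,k}$ for these $k$. The finitely many other steps are covered by $\Gamma_k\le1$.
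\end{proof}

We now choose $\alpha$ when only $W\succeq\nu I$ and $0\preceq T\preceq\mu I$ are known. The minimization is over all $\alpha>0$, including those below $\alpha_0$.

\begin{thm}\label{T4}
Let $m=0$ and $\sigma=\kappa=\mu/\nu$. Put
\[
d_*=\sqrt{\frac{2+3\kappa^2+\sqrt{16+9\kappa^4}}{6}},\qquad
F(d)=\frac{\kappa^2(3d^2+1)-(d^2-1)^2}{2\kappa^3d}.
\]
Then $q(\alpha)$ has a unique minimizer on $(0,\infty)$. The minimizer and the minimum are
\[
\alpha_{\rm opt}=\frac{2\mu}{1+d_*},\qquad
q_{\rm opt}=F(d_*)-\sqrt{F(d_*)^2-1}.
\]
Moreover $\alpha_{\rm opt}>\alpha_0$, so $q_{\rm opt}^k\le\Gamma_k(\alpha_{\rm opt})\le Cq_{\rm opt}^k$ for all $k$, with $C$ depending only on $\kappa$. As $\kappa\to\infty$, we have $\alpha_{\rm opt}/\nu\to2$ and $-\log q_{\rm opt}\sim\sqrt3/\kappa$.
\end{thm}

\begin{proof}
Dividing $W$, $T$ and $\alpha$ by $\nu$ does not change $M_\alpha$, so let $\nu=1$ and $\mu=\kappa$. Put
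\[
d=\frac{2\kappa}{\alpha}-1,\qquad \eta=\sqrt{1+\kappa^2},\qquad d_0=\max\{1,\kappa\}<\eta .
\]
Then $\alpha\ge\alpha_0$ means $d\le\eta$, and $\gamma=(1+d)/2$ for $d\ge1$. We maximize $\Theta=(q+q^{-1})/2$, noting that $(\hat q+\hat q^{-1})/2=(e_++e_-)/(e_+-e_-)$ in \eqref{qhat}. For $d\ge d_0$, the definitions before Theorem \ref{T1} give
\begin{equation}\label{tips}
t_\pm=\frac{\kappa}{1+d\mp\kappa}\le\kappa,\qquad
\lambda_\pm=1\pm t_\pm,\qquad \alpha\lambda_\pm=2t_\pm .
\end{equation}
For $1\le d\le\kappa$, the formulas with the lower sign still hold, while $t_+=\kappa$. We distinguish three cases.

\medskip\noindent\emph{Case 1: $d_0\le d\le\eta$.}
Substituting \eqref{tips} in Theorem \ref{T3} gives
\begin{equation}\label{epm}
e_\pm=1+\frac{\kappa^2}{1-(d\mp\kappa)^2},\qquad
\Theta=\frac{e_++e_-}{e_+-e_-}=F(d).
\end{equation}
Furthermore,
\[
2\kappa^3d^2F'(d)=-3d^4+(2+3\kappa^2)d^2+1-\kappa^2 .
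\]
The right side is a concave quadratic in $d^2$ whose larger zero is $d_*^2$. Its values at $d=1$, $d=\kappa$ and $d=\eta$ are $2\kappa^2$, $1+\kappa^2$ and $-2\kappa^2$. Hence $d_0<d_*<\eta$, and $d_*$ is the unique maximizer of $F$ on $[d_0,\eta]$.

\medskip\noindent\emph{Case 2: $d\le d_0$.}
For $1\le d\le\kappa$ we have $t_+=\kappa$, so $e_+=1+\kappa^2$. Here $e_-$ is given by \eqref{epm} and increases with $d$. For $d\le1$ we have $[e_-,e_+]=[\lambda_-,\lambda_+]$, and by \eqref{convex} this interval grows with $\alpha$. Thus $\Theta$ is nondecreasing in $d$ up to $d_0$, and $\Theta\le F(d_0)<F(d_*)$.

\medskip\noindent\emph{Case 3: $d>\eta$.}
Define $\psi$ as in Theorem \ref{T3}. The equivalence \eqref{circle} still holds, so $\Omega_\alpha$ contains $S_0=\psi^{-1}([1,\eta^2])$. Since $\psi(d)=d^2>\eta^2$, the set $S_0$ is a proper arc of the circle with diameter $[1,d]$. Its midpoint is $1$ and its ends are the zeros of $\chi_{1,\kappa}$. We apply Lemma \ref{L4} to $S=S_0\cup[\lambda_-,\lambda_+]$.

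The map $v=(\lambda-1)/(d-\lambda)$ takes $S_0$ to a segment $[-ia,ia]$. The map $v\mapsto v\sqrt{1+a^2/v^2}$ takes the complement of this segment conformally onto the complement of $[-a,a]$, and it preserves real points. Consequently
\[
H(\lambda)=-\frac{v\sqrt{1+a^2/v^2}}{\sqrt{1+a^2}}
\]
maps the complement of $S$ conformally onto the complement of an arc of $\mathbb R\cup\{\infty\}$ with ends $H(\lambda_\pm)$. Also $H(\infty)=1$.

The function $(d-\lambda)^2H^2$ is a monic quadratic that vanishes at the ends of $S_0$, so it equals $\chi_{1,\kappa}$. For real $\lambda\ne1$ this gives
\[
H(\lambda)=\sgn(1-\lambda)\,\frac{\sqrt{\chi_{1,\kappa}(\lambda)}}{d-\lambda}.
\]
By \eqref{tips}, $\chi_{1,\kappa}(\lambda_\pm)=(\kappa-t_\pm)^2$. Hence
\[
H(0)=\frac{\eta}{d},\qquad
H(\lambda_\pm)=\mp\frac{\kappa(d\mp\kappa)}{d^2-1\mp\kappa d},
\]
where a zero denominator means the value $\infty$. The function $\tilde\psi=(\eta/d-H)/(1-H)$ satisfies $\tilde\psi(0)=0$ and $\tilde\psi(\infty)=\infty$. The arc that it omits does not contain $\infty$, so it is the real interval with ends
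\[
\tilde\psi(\lambda_\pm)=\frac{1+d(\eta\pm\kappa)}{d(d+\eta)}>0 .
\]
Lemma \ref{L4} now gives
\[
\Theta\le\frac{\eta d+1}{\kappa d}<\frac{\eta^2+1}{\kappa\eta}=F(\eta)<F(d_*).
\]

The three cases prove the optimality statement. Since $d_*<\eta$, Theorem \ref{T3} applies at $\alpha_{\rm opt}$. Finally, $\kappa<d_*<\eta$ implies $d_*-\kappa\to0$ as $\kappa\to\infty$. Thus $\alpha_{\rm opt}\to2$, and \eqref{epm} gives $e_+\sim\kappa^2$ and $e_-\to3/4$. Hence $-\log q_{\rm opt}\sim2\sqrt{e_-/e_+}\sim\sqrt3/\kappa$.
\end{proof}

\begin{remark}\label{R2}
For any class $\mathcal C$ and any $\alpha>0$, apply Lemma \ref{L4} to
\[
\psi_0(\lambda)=1+\frac{\mu(\lambda-1)^2}{\alpha\lambda-\mu},\qquad
S=\psi_0^{-1}([1,1+\sigma^2])\subset\Omega_\alpha .
\]
This gives $q(\alpha)\ge q_G$, with $q_G$ as in \eqref{gsor}. So, in the worst case over $\mathcal C$, no parameter gives BLT-preconditioned GMRES a smaller convergence factor than optimal GSOR. For $\sigma=\kappa\to\infty$ we have $-\log q_G\sim2/\kappa$. Increasing $m$ only shrinks the class. Therefore, for $\sigma=\kappa$ and any $m$, the rate $-\log q(\alpha_{\rm opt})$ is at least $\sqrt3/2-o(1)$ times the best rate over all $\alpha$.
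\end{remark}

\begin{remark}
Theorems \ref{T3} and \ref{T4} also hold for right preconditioning, where GMRES minimizes the residual of \eqref{real} itself. The lower bound in Lemma \ref{L3} has the same proof. The upper bounds carry over with one additional step, because
\[
(\mathcal A\mathcal G_\alpha^{-1}-I)\,p(\mathcal A\mathcal G_\alpha^{-1})
=(\mathcal A-\mathcal G_\alpha)\,p(M_\alpha)\,\mathcal G_\alpha^{-1},
\]
and the two outer factors on the right have norm at most $C$.
\end{remark}

\section{Examples}\label{S4}

The values below come from the formulas above; no numerical experiments are reported. Let $L_h$ be the five-point negative Dirichlet Laplacian on the unit square with mesh size $h$.

\begin{example}
(See \cite[Example 1]{BLT}.) Let
\[
W=h^2L_h+(3-\sqrt3)hI,\qquad T=h^2L_h+(3+\sqrt3)hI .
\]
As $h\to0$, the eigenvalues $\nu_1,\mu_1$ are of order $h$ and $\nu_n,\mu_n$ are of order one. So \eqref{old} gives a radius of order $h^{-3/2}$, valid for $\alpha=O(h^7)$. On the other hand $\rho(W^{-1}T)<2+\sqrt3$. For every mesh and every $0<\alpha\le\nu_1$, Theorems \ref{T1} and \ref{T2} give
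\[
\re\lambda\ge\tfrac23,\qquad|\lambda-1|<2+\sqrt3 .
\]
\end{example}

\begin{example}
Consider $-\Delta u+c_1u+ic_2(x)u=f$, where $c_1\ge0$ is constant and $0\le c_2(x)\le\mu$. Then $W=L_h+c_1I$, and $T$ is diagonal. In general $W$ and $T$ do not commute. If $c_2$ vanishes at a grid point, \eqref{old} does not apply. For $h\le1/2$ we have $L_h\succeq16I$, so Theorem \ref{T4} applies with $\nu=16+c_1$. Both $\alpha_{\rm opt}$ and the resulting residual bound are independent of $h$. Table \ref{Tb1} lists some values.
\end{example}

\begin{table}[!ht]
\centering
\caption{The parameter and convergence factor of Theorem \ref{T4}, and the lower bound of Remark \ref{R2}.}\label{Tb1}
\medskip
\begin{tabular}{cccc}\hline
$\kappa$&$\alpha_{\rm opt}/\nu$&$q_{\rm opt}$&$q_G$\\ \hline
1&0.873&0.2465&0.1716\\
2&1.287&0.4441&0.3820\\
10&1.815&0.8414&0.8190\\ \hline
\end{tabular}
\end{table}

\section{Conclusion}\label{S5}

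We have replaced the disk estimate of \cite{BLT} by the exact eigenvalue region over the class \eqref{class}, for all $\alpha>0$ and with singular $T$ allowed. This region determines the worst-case convergence factor of full GMRES. For $\alpha\ge\alpha_0$ the factor is explicit and describes the worst residual at every step up to a constant. For $m=0$ and $\sigma=\kappa$ its minimizer has a closed form.

The class places no upper bound on $W$, and the optimality is in the worst-case sense, so a particular pair may converge faster with another parameter. We have not found a closed form for $q(\alpha)$ when $\alpha<\alpha_0$, or for the minimizer when $m$ and $\sigma$ are general.

\begin{thebibliography}{99}\small
\bibitem{AK} O. Axelsson and A. Kucherov, Real valued iterative methods for solving complex symmetric linear systems, Numer. Linear Algebra Appl. 7 (2000) 197--218.
\bibitem{MHSS} Z.-Z. Bai, M. Benzi and F. Chen, Modified HSS iteration methods for a class of complex symmetric linear systems, Computing 87 (2010) 93--111.
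\bibitem{PMHSS} Z.-Z. Bai, M. Benzi and F. Chen, On preconditioned MHSS iteration methods for complex symmetric linear systems, Numer. Algorithms 56 (2011) 297--317.
\bibitem{DS} D. Damanik and B. Simon, Jost functions and Jost solutions for Jacobi matrices, II. Decay and analyticity, Int. Math. Res. Not. (2006), Art. ID 19396.
\bibitem{EV} M. Eiermann and R.S. Varga, Is the optimal $\omega$ best for the SOR iteration method?, Linear Algebra Appl. 182 (1993) 257--277.
\bibitem{GG} A. Greenbaum and L. Gurvits, Max-min properties of matrix factor norms, SIAM J. Sci. Comput. 15 (1994) 348--358.
\bibitem{GPS} A. Greenbaum, V. Pt\'ak and Z. Strako\v{s}, Any nonincreasing convergence curve is possible for GMRES, SIAM J. Matrix Anal. Appl. 17 (1996) 465--469.
\bibitem{HS} A. Hadjidimos and N.S. Stylianopoulos, Optimal semi-iterative methods for complex SOR with results from potential theory, Numer. Math. 103 (2006) 591--610.
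\bibitem{JTTV} B. Jacob, C. Tretter, C. Trunk and H. Vogt, Numerical range and quadratic numerical range for damped systems, arXiv:1703.07447.
\bibitem{Jou} W. Joubert, A robust GMRES-based adaptive polynomial preconditioning algorithm for nonsymmetric linear systems, SIAM J. Sci. Comput. 15 (1994) 427--439.
\bibitem{MS} M. Makhdomi and D.K. Salkuyeh, A variant of the block preconditioner for indefinite complex symmetric linear systems, arXiv:2608.29985.
\bibitem{GSOR} D.K. Salkuyeh, D. Hezari and V. Edalatpour, Generalized SOR iterative method for a class of complex symmetric linear system of equations, arXiv:1403.5902.
\bibitem{BLT} D.K. Salkuyeh and T. Salimi Siahkalaei, A block lower triangular preconditioner for a class of complex symmetric system of linear equations, arXiv:1611.03700.
\bibitem{Sim} V. Simoncini, Block triangular preconditioners for symmetric saddle-point problems, Appl. Numer. Math. 49 (2004) 63--80.
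\bibitem{TM} F. Tisseur and K. Meerbergen, The quadratic eigenvalue problem, SIAM Rev. 43 (2001) 235--286.
\bibitem{Zyg} A. Zygmund, Trigonometric Series, Vol. I, 2nd ed., Cambridge University Press, 1959.
\end{thebibliography}
\end{document}
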